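# Heraclius: a sharp threshold for dimension-free aggregation under dimensional Byzantine failures

Claude

*Autonomous unpublished manuscript*

## Abstract

In the dimensional Byzantine model of Xie, Koyejo and Gupta, an attacker overwrites an $\varepsilon$ fraction of the workers' values in every position of their messages, and may choose different workers in each position. We determine the optimal error of gradient aggregation in this model when the workers may encode their gradients. For binary messages there is a phase transition at $\varepsilon=1/4$. Below it, a polynomial-time one-round protocol matches the optimal error of the classic Byzantine model. Above it, one round can match that error only with exponentially long messages. A second round restores the classic error for every $\varepsilon<1/2$. We give the tight trade-off between feedback and error, and the optimal one-round error floor at every $\varepsilon$, for every alphabet size.

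## 1 Introduction

In synchronous distributed SGD, $m$ workers send stochastic gradients to a server, which estimates their common mean. View the messages as the rows of a matrix. A classic Byzantine attacker controls $\varepsilon m$ rows [2]. Xie, Koyejo and Gupta [1] observed that faults on the links, such as bit flips, need not respect rows. Their *dimensional* attacker controls $\varepsilon m$ entries of every column, so every message may arrive damaged. They sought aggregation rules that survive this attacker and escape the curse of dimensionality.

Their rules, Trmean and Phocas, have squared error $O(V)$ for fixed $\varepsilon$, where $V$ bounds the trace of the gradient covariance. In the classic model the optimal squared error has order $\sigma^2+V/m$, where $\sigma^2$ bounds the largest eigenvalue [3, 4]. For isotropic noise in $d$ dimensions, $V=d\sigma^2$, so a factor of up to $d$ remains.

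No rule applied to raw gradients removes this factor. The workers can, however, encode their gradients. We determine how much this helps. For messages of $n$ symbols over an alphabet of size $K$, the answer depends on the threshold
$$\varepsilon_*=\tfrac12\left(1-\tfrac1K\right).$$

- **Below the threshold, dimensional failures are no worse than classic ones.** One round of messages of nearly linear length achieves error $\Theta(\sigma^2+V/m)$ in polynomial time (Theorem 2).
- **Above the threshold, feedback is exponentially more useful than message length.** If the server broadcasts $b$ bits and $n$ is at least a fixed polynomial in the problem size, the optimal error is
$$\Theta\Big(\sigma^2+\frac Vm+\frac{V}{b+\log n}\Big).$$
The lower bound holds for all encoders, decoders and numbers of rounds. The upper bound needs at most two rounds and polynomial time (Theorems 1 and 3).
- **We resolve the transition.** For one round and many workers, we find the optimal error uniformly in $\varepsilon\in(0,1/2)$, up to constants depending only on $K$ (Theorem 4).

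## 2 Model

The workers and the server minimize $F(\vartheta)=\mathbb E_z f(\vartheta;z)$ over $\mathbb R^d$. In one iteration the workers hold i.i.d. gradients $v_1,\dots,v_m$ with mean $g=\nabla F(\vartheta)$ and covariance $\Sigma$. We assume only
$$\|\Sigma\|\le\sigma^2,\qquad \operatorname{tr}\Sigma\le V,\qquad \|g\|\le G.\tag{1}$$

Let $0<\varepsilon<1/2$ and $q=\lfloor\varepsilon m\rfloor$. The parameters are known and satisfy $\sigma^2\le V\le d\sigma^2$ and $G^2\ge V/(1-2\varepsilon)$. Some bound $G$ is needed because messages are finite. The condition on $G$ excludes cases where the output $0$ is already accurate. Put
$$B=\frac{2dG}{\sigma\varepsilon},\qquad a=1-2\varepsilon,\qquad \gamma=2(\varepsilon_*-\varepsilon)=a-\frac1K .$$

Logarithms are natural. Except in Theorem 4 and its proof, $K\ge2$ and $\varepsilon$ are fixed, the positive constants $c,C$ depend only on them, and $m\ge C\log B$.

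## 3 Byzantine resilience

**Definition 1 (Protocol).** In an $(n,b)$-protocol, each worker sends a total of $n\ge2$ symbols from $[K]$, on a fixed schedule of rounds. Between rounds the server reliably broadcasts a total of $b$ bits. It then outputs $\hat g$. Workers may use different encoders, and public and private coins are allowed. The case $b=0$ is a one-round protocol.

**Definition 2 (Dimensional attack).** In each of the $n$ positions, the attacker may replace the symbols of any $q$ workers. It knows the distribution, all gradients, and all coins tossed so far.

This is the attack of [1], applied to the symbols actually sent. It includes the classic attack by $q$ malicious workers.

**Definition 3 (Resilience).** A protocol has error at most $\Delta$ if $\mathbb E\|\hat g-g\|^2\le\Delta$ for every distribution satisfying (1) and every attack. The infimum over $(n,b)$-protocols is $\Delta^*(m,n,b)$.

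The following baselines are elementary. All proofs are in the appendix.

**Proposition 1.** *Every protocol has error at least $c(\sigma^2+V/m)$. If the workers send their $d$ raw coordinates as real symbols, every aggregation rule has error at least $cV$.*

The next theorem shows that encoding helps little above the threshold.

**Theorem 1.** *If $\varepsilon>\varepsilon_*$, then for all $n$ and $b$,*
$$\Delta^*(m,n,b)\ge c\Big(\sigma^2+\frac Vm+\frac V{b+\log n}\Big).$$

Plotkin's bound [5] rests on the fact that two i.i.d. symbols agree with probability at least $1/K$. Our main tool shows that this survives, with an exponentially small loss, when two correlated Gaussian inputs are pulled apart in a random direction.

**Lemma 1 (Gaussian Plotkin inequality).** *Let $f_{ij}:\mathbb R^r\to[K]$ be measurable, for $i\in[m]$ and $j\in[N]$. Let $0<\tau\le1/2$, $p=\log(16N)$ and $\theta^2=\tau/(2p)$. For independent standard Gaussian vectors $\xi,W,Z,Z'$, put*
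$$X=\frac{W+\theta\xi+\sqrt{1-\theta^2}\,Z}{\sqrt2},\qquad Y=\frac{W-\theta\xi+\sqrt{1-\theta^2}\,Z'}{\sqrt2}.$$
*With probability at least $7/8$ over $\xi$, every $j\in[N]$ satisfies*
$$\frac1m\sum_{i=1}^m\Pr\big[f_{ij}(X)=f_{ij}(Y)\mid\xi\big]\ge\frac1K-3e^{-1/(30\tau)}.$$

## 4 Coded aggregation

Our efficient protocols share four components.

**Quantization.** Let $R=2G^2/(\sigma\sqrt\varepsilon)$. Worker $i$ replaces $v_i$ by $0$ if $\|v_i\|>R$. It then rounds each coordinate toward zero to a multiple of $\sigma\sqrt{\varepsilon/d}$. The result $x_i$ lies in the set $\Gamma$ of grid points of norm at most $R$, and $\log|\Gamma|\le2d\log B$. The server projects all candidates and outputs onto the ball of radius $R$.

**Codes.** We use two known families. Both have constant rate, and both can be constructed, encoded and decoded in polynomial time.

- (C1) For every $\delta<1-1/K$ there are $K$-ary codes of relative distance at least $\delta$ that are decodable from any error fraction below $\delta/2$ [6, 7].
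- (C2) For every $\varepsilon'<1/2$ there are binary codes that are list-decodable from error fraction $\varepsilon'$, with constant list size $L$ [8].

**Candidates.** We use a form of list-decodable mean estimation [9, 10].

**Lemma 2.** *Given $z_1,\dots,z_N\in\mathbb R^d$, $\alpha\in(0,1]$ and $\lambda>0$, one can compute in polynomial time at most $2/\alpha$ candidates with the following property. If some set $S$ of at least $\alpha N$ indices satisfies $\sum_{i\in S}(z_i-g)(z_i-g)^\top\preceq N\lambda^2I$, then some candidate is within $50\lambda/\alpha$ of $g$.*

**Tournament.** Suppose that a winner is declared for each pair of distinct candidates. The score of a candidate is its largest distance to a candidate that beats it, or $0$ if there is none. The tournament outputs a candidate $\hat g$ of least score. For any other candidate $c_*$, one of $\hat g$ and $c_*$ beats the other. Hence
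$$\|\hat g-c_*\|\le\operatorname{score}(c_*).\tag{2}$$

### 4.1 Below the threshold

Many rows may be decoded wrongly, so the server weights them by their reliability, as in Forney's decoding [6].

**Definition 4 (Weighted decoding).** Each worker sends $x_i$ using (C1) with $\delta=2\varepsilon+\gamma/2$. If row $i$ is at relative distance $t_i<\delta/2$ from the codeword of some $y_i\in\Gamma$, set $w_i=1-2t_i/\delta$. Otherwise set $y_i=0$ and $w_i=0$. The server applies Lemma 2 to $y_1,\dots,y_m$ and runs the tournament. In each pair, the winner is the candidate that is closer to the larger total weight of points $y_i$, with ties broken arbitrarily.

**Theorem 2.** *If $\varepsilon<\varepsilon_*$, weighted decoding has $b=0$, $n\le Cd\log B$ and error at most $C(\sigma^2+V/m)$.*

### 4.2 Beyond the threshold

Above $\varepsilon_*$, one round still narrows $g$ down to a constant number of candidates. The workers can then vote among them, and a majority vote withstands every $\varepsilon<1/2$. To describe the ballots briefly, we use a small random family of directions.

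**Definition 5 (Directions).** Fix a positive integer $k$ with $\log d\le k\le d$. Draw a public, uniformly random orthonormal basis, and split it into $\lceil d/k\rceil$ blocks of size at most $k$. Write $z_J$ for the projection of $z$ onto block $J$. Let $\mathcal U$ consist of the vectors $\sqrt d\,e/\|e\|$, where $e\ne0$ is supported on one block and has integer coordinates of $\ell_1$ norm at most $2k$. For $z_J\neq0$, let $u(J,z)\in\mathcal U$ be obtained by taking $e$ to be the nearest integer vector to $\sqrt k\,z_J/\|z_J\|$.

**Definition 6 (Heraclius).** The protocol, named after the successor of the emperor Phocas, has two rounds.

1. Each worker sends $x_i$ using (C2) with $\varepsilon'=(\varepsilon+1/2)/2$. The server list-decodes every row, pools the lists, and applies Lemma 2.
2. For each pair of candidates $c,c'$, let $z=c-c'$. The server draws $J$ with probability $\|z_J\|^2/\|z\|^2$. It broadcasts $u=u(J,z)$ and the multiple $t$ of $\sigma$ nearest to $\langle u,c+c'\rangle/2$. Worker $i$ replies with $\mathbf 1[\langle u,x_i\rangle\ge t]$. Candidate $c$ wins if the received majority is $1$, and $c'$ wins otherwise.

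The output is that of the tournament.

**Theorem 3.** *For every $\varepsilon<1/2$:*

*(i) Heraclius has $n\le Cd\log B$, $b\le C(k+\log B)$ and error at most $C(\sigma^2+V/m+V/k)$. With $k=d$, the error is at most $C(\sigma^2+V/m)$.*

*(ii) For $n\ge B^{10}$, a polynomial-time one-round protocol has error at most $C(\sigma^2+V/m+V/\log n)$.*

*Consequently, the bound of Theorem 1 is tight for all $b\ge0$ and $n\ge B^C$.*

### 4.3 The error floor at every corruption level

We now let $\varepsilon$ vary freely, so it may approach $0$, $\varepsilon_*$ or $1/2$ as $d$ grows. Write $\gamma_\pm=\max\{\pm\gamma,0\}$ and use $1/0=\infty$. Define
$$D=\max\Big\{1,\frac V{\sigma^2\log n}\Big\},\qquad M=\min\Big\{D,\frac1{\gamma_-}\Big\},$$
$$\Phi=\min\Big\{\frac\varepsilon{\gamma_+},\ \frac D{(1-2\varepsilon)\log(eM)}\Big\}.$$

**Theorem 4.** *There are $c,C>0$, depending only on $K$, such that for all $0<\varepsilon<1/2$ and $n\ge B^{10}$,*
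$$c\,\sigma^2\Phi\le\liminf_{m\to\infty}\Delta^*(m,n,0)\le\limsup_{m\to\infty}\Delta^*(m,n,0)\le C\sigma^2\Phi .$$

For example, take $K=2$, $V=d\sigma^2$, and $n\ge B^{10}$ polynomial in $d$.

| Corruption level | Order of the optimal error floor |
|---|---|
| $\varepsilon<1/4$ | $\sigma^2\min\{\varepsilon/(1-4\varepsilon),\ d/\log^2d\}$ |
| $\varepsilon=1/4$ | $\sigma^2d/\log^2d$ |
| fixed $\varepsilon\in(1/4,1/2)$ | $\sigma^2d/\log d$ |

### 4.4 Convergence analysis

The descent argument of [1, Theorem 4] uses only the mean squared aggregation error, so it applies to our protocols.

**Corollary 1.** *Let $F$ be $L_F$-smooth and bounded below, and let (1) hold at every iterate. Run SGD with step size $1/L_F$. Aggregate by weighted decoding if $\varepsilon<\varepsilon_*$, or by Heraclius with $k=d$ for any $\varepsilon<1/2$. Then*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(\vartheta^t)\|^2\le\frac{2L_F(F(\vartheta^0)-\inf F)}T+C\Big(\sigma^2+\frac Vm\Big).$$

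### 4.5 Time complexity

The protocols of Theorems 2 and 3 use at most $m$ calls to a decoder, $O(m)$ eigendecompositions and one linear program. Their running time is polynomial in $m,d,n$, in real arithmetic. Two of the upper bounds in Theorem 4 use exhaustive search, and we claim no efficiency for them.

## 5 Discussion

An attacker who changes $q$ machine words per position changes at most $q$ bits per bit position. The binary model is therefore the most demanding one, and its protocols also work for words. If the budget is known to apply to whole 32-bit words, then $\varepsilon_*=1/2-2^{-33}$, and Theorem 2 covers nearly the whole range.

As in the formal model of [1], the server's broadcasts are reliable. Encoding does not protect against coordinate-wise faults that strike honest workers before they encode.

## 6 Related work

The model and the question come from Xie, Koyejo and Gupta [1]. Our results compare with later work as follows.

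- **No structural assumption on the gradients.** Liu et al. [11] show that coordinate-level corruption of raw samples forces dimension-dependent error, and that linear structure in the data can reduce it. We optimize over all encodings and assume only (1).
- **The exact resilience threshold.** Fischer and Parter [12] use error-correcting codes against a mobile adversary with essentially the same budget per time slot. They simulate all-to-all communication at sufficiently small corruption rates. That codes handle a small constant $\varepsilon$ is therefore not new. Our contributions are the threshold for estimation, the lower bounds, and the matching protocols on both sides of it.
- **No redundant data.** Gradient codes such as DRACO [13] and election coding [14] replicate data across workers. Here each gradient is known to one worker only. Work on robust estimation from few bits [15, 16] studies the cost of short messages, whereas Theorem 1 remains nontrivial for every subexponential length.

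Several ingredients are borrowed. Producing a short list and then verifying it is the approach of Charikar, Steinhardt and Valiant [9]. The proof of Lemma 2 adapts the subspace filter of Diakonikolas et al. [10], and Lemma 4 follows [3, 4]. Plotkin arguments with conditionally i.i.d. couplings appear in Wang et al. [17]. The code used near the threshold is a variant of random Fourier hashing [18, 19]. We know of no earlier form of Lemma 1.

## 7 Conclusion

With messages of polynomial length, dimension-free aggregation under dimensional attacks is possible in one round exactly when $\varepsilon<(1-1/K)/2$. In two rounds it is possible whenever $\varepsilon<1/2$. It remains open whether the floor of Theorem 4 can be attained in polynomial time uniformly in $\varepsilon$.

## 8 Appendix

### 8.1 Dimensional Byzantine resilience

The hard distributions live on the first $r=\lfloor V/\sigma^2\rfloor$ coordinates.

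Fix a protocol and all its coins. A *column* is a pair consisting of a position and a string in $\{0,1\}^b$. There are $N=n2^b$ columns. For column $j$, let $f_{ij}(v)$ be the symbol that worker $i$ sends in that position when it holds $v$ and the broadcasts so far follow that string.

**Lemma 3.** *Let $(v_i^+,v_i^-)$ be i.i.d. pairs, independent of the coins, whose marginals satisfy (1) and have means $g$ and $-g$. Let $\mathcal E$ be the event that in every column $j$, at most $2q$ workers have $f_{ij}(v_i^+)\ne f_{ij}(v_i^-)$. Then the protocol's error is at least $\Pr[\mathcal E]\,\|g\|^2$.*

*Proof.* Consider two executions with the same coins, one on the inputs $v_i^+$ and one on the inputs $v_i^-$. In each, the attacker samples the other inputs from their conditional law.

In each position it computes both vectors of symbols. It forms a hybrid that uses the $-$ symbols for the first $q$ workers on which they differ (or all such workers, if there are fewer), and the $+$ symbols elsewhere. It delivers the hybrid if the two vectors differ in at most $2q$ places, and otherwise changes nothing. This respects the budget in both executions.

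On $\mathcal E$, induction on the position shows that the two transcripts coincide. So do the outputs, and $\|\hat g-g\|^2+\|\hat g+g\|^2\ge2\|g\|^2$. ∎

*Proof of Proposition 1.* The bound $cV/m$ holds without any attack. It is the standard Bayes bound for $N(g,\sigma^2I_r)$ with $g$ uniform on $\{\pm\sigma/\sqrt m\}^r$.

For $0<s<2\varepsilon$, let the pair be $(z,-z)$ with probability $s$ and $(0,0)$ otherwise, where $\|z\|^2=\sigma^2/(s(1-s))$. Then (1) holds and $\|g\|^2=\sigma^2s/(1-s)$. The number of differing inputs is $\mathrm{Bin}(m,s)$. Taking $s=\varepsilon$ in Lemma 3 gives the bound $c\sigma^2$. Letting $m\to\infty$ and then $s\uparrow2\varepsilon$ gives, for later use,
$$\liminf_{m\to\infty}\Delta^*(m,n,b)\ge\frac{2\varepsilon\sigma^2}{1-2\varepsilon}.\tag{3}$$

For raw gradients, use $r$ independent scalar copies of this example with $s=\varepsilon$. Since $m\ge C\log d$, Hoeffding's inequality shows that, with probability at least $1/2$, all $r$ coordinates have at most $2q$ differences. The proof of Lemma 3 applies to real symbols and gives error at least $cr\sigma^2$. ∎

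*Proof of Lemma 1.* Let $T_\rho$ be the Gaussian noise operator. We use two standard facts [20].

- If $\psi$ has squared $L^2$ norm $\omega_\ell$ in Hermite degree $\ell$, then $\mathbb E\psi(U)\psi(U')=\sum_\ell\omega_\ell\rho^\ell$ for $\rho$-correlated standard Gaussian vectors $U,U'$.
- Hypercontractivity: $\|T_\rho\psi\|_{2p}\le\|\psi\|_2$ whenever $\rho^2\le1/(2p-1)$.

Fix a bounded function $\psi$ with Hermite weights $\omega_\ell$. Put
$$\psi_W(u)=\psi\Big(\frac{W+u}{\sqrt2}\Big),\qquad \bar\psi_W=\mathbb E_U\psi_W(U),\qquad Q_W=T_\theta\psi_W-\bar\psi_W,$$
and let $S(\xi)=\mathbb E_WQ_W(\xi)^2$.

Given $W$ and $\xi$, the variables $\psi(X)$ and $\psi(Y)$ are independent, with means $\bar\psi_W+Q_W(\xi)$ and $\bar\psi_W+Q_W(-\xi)$. For real numbers,
$$2(x+y)(x+y')=x^2-y^2-y'^2+(x+y+y')^2\ge x^2-y^2-y'^2.$$
The first fact with $\rho=1/2$ gives $\mathbb E\bar\psi_W^2=\sum_\ell\omega_\ell2^{-\ell}$. Therefore
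$$2\,\mathbb E[\psi(X)\psi(Y)\mid\xi]\ge\sum_\ell\omega_\ell2^{-\ell}-S(\xi)-S(-\xi).\tag{4}$$

Since $T_\theta=T_{1/\sqrt{2p}}\,T_{\sqrt\tau}$, hypercontractivity gives
$$\|Q_W\|_{2p}^2\le\|T_{\sqrt\tau}\psi_W-\bar\psi_W\|_2^2=\mathbb E[\psi_W(U)\psi_W(U')\mid W]-\bar\psi_W^2,$$
where $U,U'$ are $\tau$-correlated. The vectors $(W+U)/\sqrt2$ and $(W+U')/\sqrt2$ are $(1+\tau)/2$-correlated. By Minkowski's inequality,
$$\|S\|_p\le\mathbb E_W\|Q_W\|_{2p}^2\le\sum_\ell\omega_\ell2^{-\ell}\big((1+\tau)^\ell-1\big).\tag{5}$$

Now fix $j$, and let $\psi_{is}=\mathbf 1[f_{ij}=s]-1/K$ for $s\in[K]$. Then
$$\sum_s\psi_{is}(x)\psi_{is}(y)=\mathbf 1[f_{ij}(x)=f_{ij}(y)]-\frac1K.$$
Sum the quantities $\omega_\ell$ and $S$ over $s$, and average them over $i$. The new weights total $1-1/K$. The left side of (4) becomes twice the excess of the average agreement probability over $1/K$. Inequality (5) persists by the triangle inequality.

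By Markov's inequality, each of $S(\xi)$ and $S(-\xi)$ exceeds $e$ times the right side of (5) with probability at most $e^{-p}=1/(16N)$. So with probability at least $7/8$, the excess in every column is at least
$$\frac12\sum_\ell\omega_\ell2^{-\ell}\Big[1-2e\big((1+\tau)^\ell-1\big)\Big].$$
For $\ell\le1/(8\tau)$ the bracket is positive, because $2e(e^{1/8}-1)<1$. Each remaining term contributes at least $-e\,\omega_\ell(3/4)^\ell$. The total is at least $-e(3/4)^{1/(8\tau)}\ge-3e^{-1/(30\tau)}$. ∎

Given $\xi$, the vectors $X$ and $Y$ are Gaussian with covariance at most $I_r$ and means $\pm\mu$, where $\mu=\theta\xi/\sqrt2$. We have $\Pr[\|\xi\|^2>8r]\le1/8$ and $\Pr[\|\xi\|^2<r/100]\le1/4$. Thus, for each value of the coins, the conclusion of Lemma 1 and the bounds
$$\frac{\tau r}{400p}\le\|\mu\|^2\le\frac{2\tau r}p\tag{6}$$
hold together with probability at least $1/2$ over $\xi$. By Fubini's theorem, some fixed $\xi$ satisfies (6) and satisfies the conclusion of Lemma 1 with probability at least $1/2$ over the coins. We always use such a $\xi$, applying the lemma to rescaled encoders where necessary.

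*Proof of Theorem 1.* Here $\gamma<0$. Choose a constant $\tau\le1/2$ with $3e^{-1/(30\tau)}\le|\gamma|/2$, and use the pair $(\sigma X,\sigma Y)$. Its marginals satisfy (1), by (6).

With probability at least $1/2$ over the coins, the expected fraction of disagreements in every column is at most $2\varepsilon-|\gamma|/2$. If $m\ge Cp$, Hoeffding's inequality and a union bound over the $N$ columns give $\Pr[\mathcal E]\ge1/4$. Lemma 3 and (6) then give error at least $cV/p$. If $m<Cp$, the bound $cV/m$ already gives this.

Finally, $p=\log(16n2^b)\le C(b+\log n)$. Proposition 1 supplies the other two terms. ∎

### 8.2 Quantization and candidate lists

The constants in this subsection are absolute.

We have $\mathbb E\|v_i\|^2\le2G^2$. Truncation therefore moves the mean by at most $2G^2/R=\sigma\sqrt\varepsilon$. It adds at most $G^2\Pr[\|v_i\|>R]\le\sigma^2\varepsilon/2$ to the second moment about $g$, both in any one direction and in total. Rounding moves each vector by at most $\sigma\sqrt\varepsilon$. Hence
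$$\|\mathbb Ex_i-g\|\le2\sigma\sqrt\varepsilon,\qquad \|\operatorname{Cov}x_i\|\le4\sigma^2,\qquad \operatorname{tr}\operatorname{Cov}x_i\le4V.$$
The squared bias $4\varepsilon\sigma^2$ is within all the claimed bounds. **In all upper-bound proofs, $g$ now denotes $\mathbb Ex_i$.**

Put $\zeta_i=x_i-g$. For $s\in\{1,2\}$ define
$$H_s(u)=\Big(\frac1m\sum_i|\langle u,\zeta_i\rangle|^s\Big)^{1/s},\qquad A_s=\sup_{\|u\|=1}H_s(u).$$

**Lemma 4.** *(i) $\mathbb EA_1^2\le C(\sigma^2+V/m)$ and $\mathbb EA_2^2\le4\sigma^2+4R^2/\sqrt m$.*

*(ii) Let $0<\eta<1$ and $\lambda^2=C(\sigma^2+V/m)/\eta^2$. With probability at least $1-e^{-\eta^2m/8}$, some set $\mathcal I$ of at least $(1-\eta)m$ workers satisfies $\sum_{i\in\mathcal I}\zeta_i\zeta_i^\top\preceq m\lambda^2I$.*

*Proof.* (i) For unit $u$ we have $\mathbb EH_1(u)\le2\sigma$. By symmetrization and contraction [21, Lemma 6.3 and Theorem 4.12],
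$$\mathbb E\sup_{\|u\|=1}|H_1(u)-\mathbb EH_1(u)|^2\le C\,\mathbb E\Big\|\frac1m\sum_i\pm\zeta_i\Big\|^2\le\frac{4CV}m,$$
where the signs are independent and uniform. For the second claim, $A_2^2$ is the norm of $\frac1m\sum_i\zeta_i\zeta_i^\top$. Since $\|\zeta_i\|\le2R$, this matrix deviates from its mean by at most $4R^2/\sqrt m$ in expected Frobenius norm.

(ii) Let $\Theta$ range over positive semidefinite matrices of trace $1$. Taking $u\sim N(0,\Theta)$ gives
$$\frac1m\sum_i\sqrt{\zeta_i^\top\Theta\zeta_i}=\sqrt{\pi/2}\;\mathbb E_uH_1(u)\le2A_1.$$
Thus $Q=\max_\Theta|\{i:\zeta_i^\top\Theta\zeta_i>\lambda^2/2\}|$ is at most $3mA_1/\lambda$, and $\mathbb EQ\le\eta m/4$ by (i). Changing one sample changes $Q$ by at most $1$. By McDiarmid's inequality, $Q\le\eta m/2$ with the stated probability.

On that event, every $\Theta$ admits weights $w\in[0,1]^m$ with $\sum_iw_i\ge(1-\eta/2)m$ and $\sum_iw_i\zeta_i^\top\Theta\zeta_i\le m\lambda^2/2$. By the minimax theorem, one $w$ works for all $\Theta$. Take $\mathcal I=\{i:w_i\ge1/2\}$. ∎

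*Proof of Lemma 2.* Let $\kappa=\lceil4/\alpha\rceil$, and start with weights $w_i=1$. Let $\bar z$ be the weighted mean, and put
$$\Sigma_w=\frac1N\sum_iw_i(z_i-\bar z)(z_i-\bar z)^\top.$$
Write $\nu_1\ge\nu_2\ge\cdots$ for its eigenvalues, padded with zeros, and $e_\ell$ for its eigenvectors. While $\nu_\kappa\ge\kappa\lambda^2$, set
$$\tau_i=\sum_{\ell\le\kappa}\frac{\langle e_\ell,z_i-\bar z\rangle^2}{\nu_\ell},\qquad w_i\leftarrow w_i\Big(1-\frac{\tau_i}{\max_{j:w_j>0}\tau_j}\Big).$$
Each step zeroes a weight, so there are at most $N$ steps.

Let $\bar z_S$ be the weighted mean of $S$, and let $y=\bar z_S-\bar z$. Then
$$w(S)\,yy^\top\preceq N\Sigma_w,\qquad \sum_{i\in S}w_i(z_i-\bar z_S)(z_i-\bar z_S)^\top\preceq N\lambda^2I.$$
These two matrices sum to $\sum_{i\in S}w_i(z_i-\bar z)(z_i-\bar z)^\top$. Each contributes at most $N$ to $\sum_{i\in S}w_i\tau_i$. For the first this is because it has rank one, and for the second because $\nu_\kappa\ge\kappa\lambda^2$. On the other hand, $\sum_iw_i\tau_i=N\kappa$. So at most an $\alpha/2$ fraction of the removed weight comes from $S$, and $w(S)\ge\alpha N/2$ throughout.

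At termination, let $\Pi$ project onto the top $\min\{\kappa-1,d\}$ eigenvectors. We have
$$\|(I-\Pi)y\|^2\le\frac{2\kappa\lambda^2}\alpha,\qquad \|\bar z_S-g\|^2\le\frac{2\lambda^2}\alpha.$$
By Markov's inequality, at least half of $S$ satisfies $\|\Pi(z_i-g)\|^2\le2\kappa\lambda^2/\alpha$. Put $z_i'=\bar z+\Pi(z_i-\bar z)$, so that $z_i'-g=\Pi(z_i-g)+(I-\Pi)(\bar z-g)$. At least $\alpha N/2$ of the points $z_i'$ are then within $\rho=10\lambda/\alpha$ of $g$.

Call $z_i'$ dense if at least $\alpha N/2$ of the points $z_j'$ lie within $2\rho$ of it. Output a maximal set of dense points with pairwise distances greater than $4\rho$. Their balls of radius $2\rho$ are disjoint, so there are at most $2/\alpha$ of them. Every $z_i'$ within $\rho$ of $g$ is dense, so some output is within $5\rho$ of $g$.

If the hypothesis fails and the procedure runs out of weight or finds no dense point, output $0$. ∎

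We use Lemma 4(ii) only with constant $\eta$. Its failure event then adds at most $4R^2e^{-cm}\le\sigma^2$ to the error, since $R\le\sigma B^2$ and $m\ge C\log B$. We ignore that event below.

### 8.3 Weighted decoding

*Proof of Theorem 2.* Let $e_i$ be the fraction of corrupted symbols in row $i$, so that $\sum_ie_i\le\varepsilon m$. Put $s_i=1$ if $y_i=x_i$, and $s_i=-1$ otherwise. We claim that
$$e_i\ge\frac\delta2(1-s_iw_i).$$
Indeed, $e_i=t_i$ if the row is decoded correctly, $e_i\ge\delta-t_i$ if it is decoded wrongly, and $e_i\ge\delta/2$ if decoding fails. Summing gives
$$\sum_is_iw_i\ge\beta m,\qquad \beta=1-2\varepsilon/\delta>0.\tag{7}$$

In particular, at least $\beta m$ of the $y_i$ are correct. Apply Lemmas 4(ii) and 2 with $\eta=\alpha=\beta/2$. Some candidate $c_*$ satisfies $\|c_*-g\|^2\le C(\sigma^2+V/m)$.

Suppose that $c'$ beats $c_*$. By (7), at least $\beta m/2$ correct points are no farther from $c'$ than from $c_*$. For the unit vector $u$ pointing from $c_*$ to $c'$, each of these points satisfies
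$$\langle u,\zeta_i\rangle\ge\tfrac12\|c'-c_*\|-\|c_*-g\|.$$
Therefore $\|c'-c_*\|\le2\|c_*-g\|+4A_1/\beta$. Inequality (2) and Lemma 4(i) finish the proof. ∎

### 8.4 Heraclius

We first record three properties of $\mathcal U$. The constants in (8)–(11) are absolute.

*Size and covering.* Writing the coordinates in signed unary describes $e$ in at most $4k$ bits, so $|\mathcal U|\le d\,16^k$. Rounding moves a vector of length $\sqrt k$ by at most $\sqrt k/2$, and so turns it by at most $30^\circ$. Also, some block has $\|z_J\|^2\ge k\|z\|^2/(2d)$. Hence
$$\langle u(J,z),z\rangle\ge\frac{\sqrt d}2\|z_J\|,\qquad \max_{u\in\mathcal U}\langle u,z\rangle\ge\frac{\sqrt k}3\|z\|.\tag{8}$$

*Noise.* Let $H_s^*=\max_{u\in\mathcal U}H_s(u)$, and condition on the samples. For a fixed block and integer vector, $u$ is uniform on the sphere of radius $\sqrt d$. So $\mathbb E_uH_s(u)\le(\frac1m\sum_i\|\zeta_i\|^2)^{1/2}$. The seminorm $H_s$ is $A_s$-Lipschitz. By concentration on the sphere, it exceeds its mean by more than $tA_s$ with probability at most $2e^{-ct^2}$. Since $\log|\mathcal U|\le Ck$, a union bound gives
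$$\mathbb E(H_s^*)^2\le C\big(V+k\,\mathbb EA_s^2\big).\tag{9}$$

*Votes.* Let $h_s=(4/a)^{1/s}H_s^*$. Suppose that the workers send $\mathbf 1[\langle u,x_i\rangle\ge t]$ for some $u\in\mathcal U$. Then, under every attack,
$$|t-\langle u,g\rangle|>h_s\quad\Longrightarrow\quad\text{the received majority is }\mathbf 1[\langle u,g\rangle\ge t].\tag{10}$$
Indeed, Markov's inequality shows that at most $am/4$ workers send the other bit, and $a/4+\varepsilon<1/2$.

*Proof of Theorem 3(i).* At least $\beta m$ rows have error fraction at most $\varepsilon'$, where now $\beta=1-\varepsilon/\varepsilon'>0$. The lists of these rows contain the true $x_i$. Pad every list to $L$ entries. Apply Lemma 4(ii) with $\eta=\beta/2$, and Lemma 2 with $N=Lm$ and $\alpha=\beta/(2L)$. We obtain at most $C$ candidates, and one of them, $c_*$, satisfies $\|c_*-g\|^2\le C(\sigma^2+V/m)$. Each ballot takes $O(k+\log B)$ bits to describe, which gives the stated $n$ and $b$.

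Condition on everything up to the end of the first round. Fix another candidate $c'$, and put $z=c'-c_*$ and $y=c_*-g$. Changing the signs of $u$ and $t$ if necessary, (8) gives
$$t-\langle u,g\rangle\ge\tfrac12\langle u,z\rangle+\langle u,y\rangle-\sigma\ge\sqrt d\,\big(\tfrac14\|z_J\|-\|y_J\|\big)-\sigma.$$
By (10), $c'$ can beat $c_*$ only if $\|z_J\|\le8\|y_J\|$ or $\|z_J\|\le8(h_1+\sigma)/\sqrt d$. Block $J$ is drawn with probability $\|z_J\|^2/\|z\|^2$, and there are at most $2d/k$ blocks. Therefore
$$\|z\|^2\Pr[c'\text{ beats }c_*]\le64\|y\|^2+\frac{128(h_1+\sigma)^2}k.$$
Summing over $c'$ bounds $\mathbb E\operatorname{score}(c_*)^2$. Now apply (2), (9) and Lemma 4(i). For $k=d$, note that $V/d\le\sigma^2$. ∎

*Proof of Theorem 3(ii).* Take $k=\min\{d,\lfloor(\log n)/6\rfloor\}$, which is positive and at least $\log d$. For every $u\in\mathcal U$ and every $t\in\sigma\mathbb Z$ with $|t|\le\sqrt dR+\sigma$, worker $i$ sends $\mathbf 1[\langle u,x_i\rangle\ge t]$. This uses at most $d\sqrt n\,B^2\le n$ positions.

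Let $t_u$ be the largest threshold whose received majority is $1$, or the smallest threshold if there is none. By (10), $|t_u-\langle u,g\rangle|\le h_s+\sigma$ for both values of $s$. The server minimizes $\max_u|\langle u,\hat g\rangle-t_u|$, which is a linear program. Comparing with $g$ and using (8) gives $\|\hat g-g\|\le6(h_s+\sigma)/\sqrt k$. By (9),
$$\mathbb E\|\hat g-g\|^2\le Ca^{-2/s}\Big(\sigma^2+\frac V{\log n}+\mathbb EA_s^2\Big),\qquad s\in\{1,2\}.\tag{11}$$
Taking $s=1$ proves (ii).

For the last claim of the theorem, use (ii) when $b\le C\log n$. Otherwise use (i) with $k=\min\{d,\lfloor cb\rfloor\}$. ∎

### 8.5 The error floor

We now prove Theorem 4. Constants depend only on $K$. Note that $1\le M\le D\le d$ and $1/M=\max\{1/D,\gamma_-\}$.

#### 8.5.1 Lower bound

If $\varepsilon\le1/8$, then $\gamma\ge1/4$ and $\Phi\le4\varepsilon$, so (3) suffices. If $\varepsilon>1/8$, then (3) suffices whenever $\Phi\le C/a$. We may therefore assume $\varepsilon>1/8$ and $D>1$. Since $N=n$ and $\log n\le p\le2\log n$, (6) gives
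$$\tau D/1600\le\|\mu\|^2\le2\tau D.$$

In each case below we construct a pair whose expected agreement in every column exceeds $a$ by a margin independent of $m$. This holds with probability at least $1/2$ over the coins. Hoeffding's inequality then gives $\Pr[\mathcal E]\ge1/4$ for large $m$, and Lemma 3 applies.

*Case 1: $a\ge1/(4K)$.* Take
$$\tau=\frac1{60}\min\Big\{\frac1{\gamma_+D},\frac1{\log(eM)}\Big\}.$$
Then $\Phi\le240K\tau D$, so we may assume $\tau D\ge1$. Let $t=1/(2\tau D)\le1/2$. The pair is $(0,0)$ with probability $t$, and $\sigma(X,Y)/\sqrt2$ otherwise.

Each marginal has covariance at most $\frac{\sigma^2}2(I_r+t\mu\mu^\top)$, and $t\|\mu\|^2\le1$. The squared norm of its mean lies between $\sigma^2\|\mu\|^2/8\ge c\sigma^2\Phi$ and $V$. So (1) holds.

By Lemma 1, the expected agreement is at least $1/K+t/2-3(eM)^{-2}$. We have
$$\frac t2\ge15\max\Big\{\gamma_+,\frac1D\Big\}\ge\gamma_++\frac1D,\qquad \frac3{(eM)^2}\le\frac12\Big(\frac1D+\gamma_-\Big).$$
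The agreement therefore exceeds $a=1/K+\gamma_+-\gamma_-$ by at least $1/(2D)$.

*Case 2: $a<1/(4K)$.* Take $\tau=1/(30\log(6K))$ and $t=4Ka$. The pair is $\sigma(X,Y)/\sqrt t$ with probability $t$, and $\sigma(\mu,-\mu)/\sqrt t$ otherwise.

Each marginal has covariance at most $\sigma^2I_r$. The squared norm of its mean is $\sigma^2\|\mu\|^2/t$, which lies between $c\sigma^2D/a\ge c\sigma^2\Phi$ and $V/a\le G^2$. By Lemma 1, the expected agreement is at least $t/(2K)=2a$. ∎

#### 8.5.2 Upper bound

Call a configuration in $\Gamma^m$ *regular* if its empirical covariance has norm at most $5\sigma^2$ and trace at most $5V$. The set $\Gamma$ is bounded. So, uniformly over distributions as $m\to\infty$, the true configuration $(x_i)$ is regular with probability tending to $1$, and its mean $\bar x$ tends to $g$ in mean square.

Given a code, the server finds a regular configuration $(y_i)$ whose encoding is within $q$ changes of every received column. It outputs the mean $\bar y$, or $0$ if there is no such configuration. It suffices to bound $\|\bar x-\bar y\|$ when both configurations are regular. In that case:

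- The two encodings agree on at least an $a$ fraction of every column.
- The differences $z_i=x_i-y_i$ have empirical covariance of norm at most $20\sigma^2$ and trace at most $20V$.

Write $\bar z=\bar x-\bar y$. We attain each of the two terms of $\Phi$.

**The first term.** If $0<\gamma<1/(4d)$, then $\varepsilon/\gamma\ge D/2$, while the second term is at most $KD$. So we need only consider $\gamma\ge1/(4d)$.

By Hoeffding's inequality and $n\ge B^{10}$, a random code $\Gamma\to[K]^n$ has relative distance at least $\delta=2\varepsilon+\gamma/2$ with positive probability. Fix such a code. The fraction $\pi$ of nonzero $z_i$ is then at most $2\varepsilon/\delta$. Cauchy–Schwarz in the direction of $\bar z$ gives $\|\bar z\|^2\le\pi(\|\bar z\|^2+20\sigma^2)$. Hence
$$\|\bar z\|^2\le80\sigma^2\varepsilon/\gamma.$$

**The second term.** Choose $M_0=M_0(K)\ge e$ so that $\sqrt M>2K^2(2+\log M)$ for all $M\ge M_0$. If $M<M_0$, use the protocol of Theorem 3(ii). By (11) with $s=2$ and Lemma 4(i), its limiting error is at most $C\sigma^2D/a$, which suffices.

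Suppose now that $M\ge M_0$. Put
$$\rho^2=\frac{484\,\sigma^2D}{\log M},\qquad \beta^2=\frac{22}{\rho^2\log n},$$
and note that $\rho\ge22\sigma$.

*The code.* Define a random map $f:\Gamma\to[K]$ as follows. Draw $w\sim N(0,\beta^2I)$ and a uniform phase $\phi$. Independently for each $x\in\Gamma$, let $f(x)$ equal $1$ or $2$ with probabilities $(1\pm\cos(\langle w,x\rangle+\phi))/K$, and each other symbol with probability $1/K$. For $x\ne y$, averaging over $\phi$ gives
$$\Pr[f(x)=f(y)\mid w]=\frac1K+\frac{\cos\langle w,x-y\rangle}{K^2}.\tag{12}$$

For $z\in\Gamma-\Gamma$ with $\|z\|\ge\rho$, let $E_z$ be the event $3\le\langle w,z\rangle\le3.3$. Since $\|z\|\le2R$,
$$\Pr[E_z]\ge\frac{0.3}{\sqrt{2\pi}\,\beta\|z\|}\exp\Big(-\frac{3.3^2}{2\beta^2\rho^2}\Big)\ge B^{-2}n^{-1/4}\ge n^{-1/2}.$$

Draw $n$ independent maps, one for each position. For a given $z$, at least $\sqrt n/2$ of them satisfy $E_z$, except with probability $e^{-\sqrt n/8}$. Given that, for any $x,y\in\Gamma$, the fraction of these maps with $f(x)=f(y)$ is at most
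$$\Pr[f(x)=f(y)\mid E_z]+1/d,\tag{13}$$
except with probability $e^{-\sqrt n/d^2}$. There are at most $|\Gamma|^4\le e^{8d\log B}$ triples $(x,y,z)$, and $n\ge B^{10}$. So some choice of the maps satisfies all these conditions. We fix it as the code.

*The error.* Rounding $\bar x$ and $\bar y$ to $\Gamma$ gives $z\in\Gamma-\Gamma$ with $\|z-\bar z\|^2\le2\sigma^2$. The vectors $\eta_i=z_i-z$ have mean square at most $22\sigma^2$ in every direction, and mean squared norm at most $22V$.

Suppose that $\|z\|\ge\rho$. Call $i$ good if $|\langle z,\eta_i\rangle|\le\|z\|^2/4$. By Markov's inequality, all but a fraction $352\sigma^2/\rho^2$ of the indices are good. A good index has $x_i\ne y_i$.

Condition on a value of $\langle w,z\rangle$ in $[3,3.3]$. For good $i$, the variable $\langle w,z_i\rangle$ is then Gaussian with variance at most $\beta^2\|\eta_i\|^2$. Its mean is $\langle w,z\rangle(1+\langle z,\eta_i\rangle/\|z\|^2)$, which lies in $[2.25,4.125]$. The cosine is below $-1/2$ on this interval. By (12),
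$$\Pr[f(x_i)=f(y_i)\mid E_z]\le\frac1K-\frac{e^{-\beta^2\|\eta_i\|^2/2}}{2K^2}.$$
For the other indices, the same bound holds after adding $1$.

Average over $i$ and over the columns that satisfy $E_z$. Using (13) and Jensen's inequality,
$$a\le\frac1K-\frac{e^{-11\beta^2V}}{2K^2}+\frac{352\sigma^2}{\rho^2}+\frac1d.$$
Our parameters satisfy
$$11\beta^2V\le\frac{\log M}2,\qquad \frac{352\sigma^2}{\rho^2}\le\frac{\log M}M,\qquad \frac1d\le\frac1M,\qquad a-\frac1K\ge-\frac1M.$$
Together these give $\sqrt M\le2K^2(2+\log M)$, a contradiction.

Thus $\|z\|<\rho$, and $\|\bar z\|^2\le4\rho^2\le C\sigma^2D/\log(eM)$. This completes the proof of Theorem 4. ∎

### 8.6 Convergence analysis

*Proof of Corollary 1.* For $\vartheta^{t+1}=\vartheta^t-\hat g^t/L_F$, smoothness gives
$$F(\vartheta^{t+1})\le F(\vartheta^t)-\frac{\|\nabla F(\vartheta^t)\|^2}{2L_F}+\frac{\|\hat g^t-\nabla F(\vartheta^t)\|^2}{2L_F}.$$
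Use fresh samples and coins in every iteration. Theorem 2 or Theorem 3(i) bounds the conditional expectation of the last numerator by $C(\sigma^2+V/m)$. Take expectations and sum over $t<T$. ∎
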